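# Model-Agnostic Estimation Under Post-randomization of Continuous Data: Cantor Noise and an Exact Efficiency–Disclosure Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Zhao (2024) analyze post-randomized categorical data at the root-$n$ rate, with no model, by inverting the transition matrix. We ask what a release must disclose for this to remain possible when the sensitive variable is continuous. If all bounded estimating functions are to be supported, it must give away the exact value with positive probability. For quantiles and half-space probabilities it need not, and we find the exact trade-off. Among all record-wise mechanisms under which an intruder comes within $h$ of the true value with probability $O(h^\delta)$, the supremum of the worst-case efficiency relative to unperturbed data is $\max(1-\delta,0)$, in every dimension. The supremum is approached by adding Cantor-distributed noise at a random, published scale, which gives every half-space indicator a bounded and exactly unbiased correction. The converse covers all estimators and rests on the sharp $L\log L$ inequality for conjugate functions.

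## 1 Introduction

### 1.1 Background

An agency that publishes microdata usually perturbs the sensitive variables first. For a categorical variable $Y$, the post-randomization method (PRAM) of Gouweleeuw et al. (1998) replaces each value by a draw from a known transition matrix $\mathbf P$. Tian and Zhao (2024) showed that the user of such a file needs no model. Multiplying the values of an estimating function $U$ by $\mathbf P^{-1}$ produces a function $\phi$ of the released record $Z$ with

$$
E\{\phi(Z)\mid Y=y\}=U(y)\quad\text{for every }y. \tag{1}
$$

We call $\phi$ a *correction* of $U$. The corrected estimating equation gives a root-$n$ consistent estimator, at the cost of the added variance $E(\phi-U)^2$.

Tian and Zhao leave continuous variables for future work and anticipate an integral equation in place of the matrix inverse. A prior issue is whether any acceptable perturbation makes that equation solvable. Consider income. Users want medians and the share of people below thresholds chosen after the release. Then $U$ is a step function, and (1) requires the release to separate arbitrarily close incomes with bounded variance. One might suspect that such a release must sometimes print the income itself. We show that it need not, and we determine what it must reveal instead.

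### 1.2 Existing Work and Motivations

The available methods for continuous variables each give up something.

1. **Exact disclosure.** Keeping the value with a fixed probability and otherwise replacing it at random (Agrawal et al., 2005) is invertible, but publishes a fixed fraction of the true values. Kormos and van der Vaart (2026) develop efficient semiparametric inference for mechanisms with a known inverse.
2. **Model dependence.** Under additive noise with a density, distribution functions can be estimated at the root-$n$ rate when the noise is rough enough and the data distribution is regular enough (Hall and Lahiri, 2008; Dattner et al., 2011). Interval releases (Ding and Ding, 2022) likewise rely on regularity conditions.
3. **Unbounded variance inflation.** Under non-interactive local differential privacy, the cost of estimating the cumulative probabilities of $K$ ordered levels grows polylogarithmically in $K$ (Edmonds et al., 2020).

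To our knowledge, no mechanism was known that avoids all three limitations, and the least disclosure compatible with a given efficiency had not been determined.

### 1.3 Related Work

Equation (1) is the corrected-score identity of the measurement error literature (Nakamura, 1990). Our Proposition 1 is an elementary counterpart of the principle that an operator preserving a copy of $L^1$ has an atomic part (Kalton, 1978; Enflo and Starbird, 1979).

The main converse borrows three ideas. Testing step functions against the kernel $1/(t-y)$ is the classical method for the triangular projection (Kwapień and Pełczyński, 1970). The $L\log L$ inequality and its proof through $f\log f$ are due to Zygmund (1959), and its sharp constant was studied by Pichorides (1972). Averaging over directions is Kaufman's (1968) proof of Marstrand's projection theorem.

Self-similar distributions have been used as signals in interference channels (Wu et al., 2015), and drawing a scale log-uniformly is a standard device. We combine the two to obtain exact unbiasedness.

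### 1.4 Overview

Our contributions are as follows.

1. **A mechanism without exact disclosure.** Cantor noise gives every half-space indicator a bounded correction, valid for every data distribution.
2. **An exact frontier.** At disclosure probability $O(h^\delta)$, the optimal efficiency is $\max(1-\delta,0)$, over all record-wise mechanisms and all estimators.
3. **Consequences for PRAM.** For $K$ ordered categories and efficiency $\lambda$, the least possible chance of guessing the category is $K^{\lambda-1+o(1)}$. The usual PRAM matrix leaves this chance bounded away from zero.

Section 2 sets up the problem and treats arbitrary estimating functions. Section 3 presents the mechanism and the main theorems. Section 4 gives two applications, and Section 5 concludes. All proofs are in the supplementary materials at the end.

## 2 Understanding Disclosure for Continuous Variables

### 2.1 Problem Setting

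We use the following notation.

- $Y$ is the sensitive variable. It takes values in $\mathcal Y=\{y\in\mathbb R^d:|y|\le1/2\}$, and its distribution $F$ is arbitrary.
- A *mechanism* is a known Markov kernel from $\mathcal Y$ to a standard Borel space, applied independently to each record.
- $Z$ is the released record. The analyst observes i.i.d. copies $Z_1,\dots,Z_n$.

For a class $\mathcal U$ of functions with values $\pm1$, define the risk and the *efficiency*

$$
\mathcal R_n=\sup_{U\in\mathcal U}\ \inf_{\hat\beta}\ \sup_F E_F\{\hat\beta-E_FU(Y)\}^2,
\qquad
\lambda(\mathcal U)=\Big(\liminf_{n\to\infty}n\mathcal R_n\Big)^{-1}.
$$

We consider the class $\mathcal A$ of all Borel functions with values $\pm1$, and the class $\mathcal H$ of half-space functions

$$
U_{\theta,t}(y)=2\cdot\mathbf 1\{\theta^{\rm T}y\le t\}-1,\qquad |\theta|=1,\ t\in\mathbb R .
$$

When $d=1$, the latter define the distribution function and the quantiles. Unperturbed data have efficiency one for both classes. If every $U\in\mathcal U$ has a correction with $E(\phi^2\mid Y=y)\le M$ for all $y$, the sample mean of $\phi$ shows that $\lambda(\mathcal U)\ge1/M$.

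To measure disclosure, fix an intruder's prior $\nu$ on $\mathcal Y$ with a bounded density, and let $\mu_Z$ be the posterior. For $Y\sim\nu$, put

$$
\gamma(h)=\sup_{\hat Y}\Pr\{|\hat Y(Z)-Y|\le h\},
\qquad
D=\liminf_{h\to0}\frac{\log\mu_Z\{y:|y-Y|\le h\}}{\log h},
$$

where the guess $\hat Y$ may be randomized. The variable $D$ is the local dimension of the posterior at the true value. It equals $0$ when the value is disclosed and $d$ when the posterior has a density. The prior only measures disclosure: the analyst does not assume $F=\nu$.

### 2.2 Why Does a Full Inverse Disclose the Data?

All our lower bounds start from one information inequality.

**Lemma 1.** *For every mechanism, every $U\in\mathcal U$ and every $F$,*

$$
\lambda(\mathcal U)\,\{\operatorname{Var}_F U(Y)\}^2\le E_F\big[E_F\{U(Y)\mid Z\}^2\big].
$$

Applied to rapidly oscillating functions, it shows that the categorical theory cannot carry over in full without disclosure.

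**Proposition 1.** *Under any mechanism, a single draw from the posterior equals $Y$ exactly with probability at least $\lambda(\mathcal A)$. Equality holds for the mechanism that publishes $Y$ with a fixed probability and otherwise publishes nothing.*

The question is whether the same obstruction applies to $\mathcal H$.

## 3 Towards Estimation Without Exact Disclosure: A Cantor-Noise Approach

### 3.1 Mind the Gaps

Suppose the noise is $\xi=0.\omega_1\omega_2\ldots$, with independent decimal digits equal to $0$ or $1$. We observe $x+\xi$ and want the sign of $x$.

If $x=0.003$, the observation lies in a gap of the support of $\xi$, and the nearest support point is on its left. If $x=-0.003$, the nearest point is on its right. The same rule works for $\pm0.0003$, and at every smaller scale. It can fail for $x=0.008$, because the observation may land beside the next cluster of the support.

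The reliability of the rule is therefore periodic in $\log|x|$. Multiplying the noise by a published log-uniform scale averages over this period. The expected answer then becomes a constant times $\operatorname{sign}(x)$, however small $x$ is. To obtain the best variance, we use a large base and abstain at the unreliable scales.

### 3.2 A Model-Agnostic Estimator

Fix $\delta\in(0,1)$ and an integer $b$, and set

$$
m=\lceil b^\delta\rceil,\qquad \ell=\frac{m-1}{b-1},\qquad \eta=\frac1{\log b}.
$$

We take $b$ large enough that $2\ell<\eta\le1/4$.

**The release.** Independently for each record, draw independent variables $T$, $\Theta$ and $(\omega_k)_{k\in\mathbb Z}$. Here $T$ is uniform on $[0,1]$, $\Theta$ is uniform on the unit sphere, and each $\omega_k$ is uniform on $\{0,\dots,m-1\}$. Put

$$
V=b^{-T}\Theta,\qquad \xi=\sum_{k\ge1}\omega_kb^{-k},\qquad Y^*=Y+V\xi .
$$

Publish $Z=(Y^*,V,(\omega_k)_{k\le0})$. The digits with $k\le0$ carry no information. They are auxiliary randomness that makes the construction exactly scale invariant.

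**The correction.** Given $(\theta,t)$, form the set

$$
\mathcal C=\Big\{\frac{t-\theta^{\rm T}Y^*}{\theta^{\rm T}V}+\sum_{k\ge1}\omega_k'b^{-k}+\sum_{k\le0}(\omega'_k-\omega_k)b^{-k}\Big\}.
$$

Here $\omega'$ ranges over all digit sequences that agree with $\omega$ at all sufficiently negative indices. This closed set is a function of $Z$, and

$$
\mathcal C=x+\mathcal S,\qquad x=\frac{t-\theta^{\rm T}Y}{\theta^{\rm T}V},\qquad
\mathcal S=\Big\{\sum_{k\in\mathbb Z}(\omega_k'-\omega_k)b^{-k}\Big\}. \tag{2}
$$

Let $g$ be the point of $\mathcal C$ nearest to zero, and let $\mathcal J=\bigcup_{k\in\mathbb Z}b^k[\ell,\eta]$. Set $\psi(\mathcal C)=\operatorname{sign}(g)$ if $g$ is unique and $|g|\in\mathcal J$, and $\psi(\mathcal C)=0$ otherwise. Define

$$
c_i=\frac1{\log b}\int_{2\ell}^{2\ell b}E\{\psi(x+\mathcal S)^i\}\,\frac{dx}x\quad(i=1,2),\qquad M=\frac{c_2}{c_1^2}.
$$

These constants depend only on $\delta$ and $b$. Our correction is

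$$
\phi_{\theta,t}(Z)=\frac{\operatorname{sign}(\theta^{\rm T}V)\,\psi(\mathcal C)}{c_1}+\mathbf 1\{0\in\mathcal C\}. \tag{3}
$$

### 3.3 Theoretical Results

**Attainable Efficiency.** The function (3) plays the role of $\mathbf P^{-1}$.

**Theorem 1.** *Fix $\delta\in(0,1)$. For all sufficiently large $b$, we have $c_1>0$ and the following hold.*

*(a) For all $y$, $\theta$ and $t$,*

$$
E(\phi_{\theta,t}\mid Y=y)=U_{\theta,t}(y),\qquad E(\phi_{\theta,t}^2\mid Y=y)\le M,
$$

*with equality in the second relation when $\theta^{\rm T}y\ne t$.*

*(b) $M=(1-\delta)^{-1}+O(\log\log b/\log b)$ as $b\to\infty$.*

*(c) $\gamma(h)\le C_d\|\nu\|_\infty b^{2\delta}h^\delta$ for all $h>0$, where $\|\nu\|_\infty$ bounds the prior density. In particular, no intruder recovers $Y$ exactly with positive probability.*

**Optimality.** No mechanism and no estimator can do better. Write $a_+=\max(a,0)$.

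**Theorem 2.** *Every mechanism satisfies the following.*

*(a) $\lambda(\mathcal H)\le E(1-D)_+$.*

*(b) If $\gamma(h)=O(h^\delta)$, then $\lambda(\mathcal H)\le(1-\delta)_+$.*

*(c) If $d=1$, then $\gamma(h)\ge c\,h^{1-\lambda(\mathcal H)}\log^{-6}(1/h)$ for all $h\le1/4$, where $c>0$ depends only on $\|\nu\|_\infty$.*

Together the two theorems give the frontier. For every $d\ge1$ and $0<\delta\le d$,

$$
\boxed{\ \sup\{\lambda(\mathcal H):\ \gamma(h)=O(h^\delta)\}=(1-\delta)_+\ }
$$

For a scalar variable, the efficiency thus equals the fraction of its digits that the release gives away. In dimension $d$, a positive efficiency requires the posterior to have local dimension below one with positive probability.

**Remark 1 (Singular posteriors are necessary).** Additive noise with a density, coarsening into intervals of positive length, and pure local differential privacy all give absolutely continuous posteriors. They have $D=d$ almost surely, so $\lambda(\mathcal H)=0$. This concerns guarantees that are uniform in $F$, and it is consistent with root-$n$ results over restricted classes of densities.

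**Remark 2 (Other estimating functions).** Integrating (3) against a finite signed measure on $(\theta,t)$ corrects the corresponding mixture of half-space functions. When $d=1$, these mixtures include all functions of bounded variation. Public covariates can be carried along, since (1) holds pointwise.

**Remark 3 (What is protected).** Cantor noise prevents an intruder from finding the value. It does not prevent an intruder from checking an exact candidate, because the laws of $Z$ at distinct values of $Y$ are mutually singular. Some weakness of this kind is unavoidable. Lemma 1, with $F$ uniform on two points, shows that any two such laws are at total variation distance at least $\lambda(\mathcal H)$.

## 4 Applications

### 4.1 Ordered Categories

We return to the categorical setting. Let $\mathcal Y$ consist of the midpoints of $K\ge4$ equal bins of $[-1/2,1/2]$, so that $\mathcal H$ describes the cumulative probabilities. Let $\gamma_K$ be the largest probability of guessing $Y$ under the uniform prior.

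**Corollary 1.** *There is an absolute constant $c>0$ such that every mechanism, and in particular every transition matrix, satisfies*

$$
\gamma_K\ge c\,K^{\lambda(\mathcal H)-1}(\log K)^{-6}.
$$

*Conversely, for $\delta\in(0,1)$ and $\varepsilon>0$ there is a constant $C$ such that, for every $K$, some mechanism has $\lambda(\mathcal H)\ge1-\delta-\varepsilon$ and $\gamma_K\le CK^{-\delta}$.*

For comparison, take $\mathbf P=\alpha\mathbf I+(1-\alpha)\mathbf 1\mathbf 1^{\rm T}/K$ with $K$ even. It has $\gamma_K\ge\alpha$, while Lemma 1 at the median gives $\lambda(\mathcal H)\le\alpha^2$. At efficiency $1/2$, its guessing probability therefore exceeds $0.7$ for every $K$. The optimum at that efficiency is $K^{-1/2+o(1)}$.

### 4.2 Quantile Regression

Let $d=1$, and let $X$ be a bounded vector of public covariates. Consider

$$
\mathbf U(\beta)=X\{\mathbf 1(Y\le X^{\rm T}\beta)-\tau\},\qquad 0<\tau<1 .
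$$

No linear model for the conditional quantile is assumed. Let $\hat\beta$ minimize over a compact set $\mathcal B$, up to $o_p(n^{-1/2})$, the norm of

$$
\frac1n\sum_{i=1}^nX_i\Big\{\frac{1+\phi_{1,X_i^{\rm T}\beta}(Z_i)}2-\tau\Big\}. \tag{4}
$$

**Proposition 2.** *Suppose the conditional density of $Y$ given $X$ is uniformly bounded. Suppose also that $E\mathbf U(\beta)$ has a unique zero $\beta_0$ in $\mathcal B$, that $\beta_0$ is interior, and that the derivative $\Omega$ at $\beta_0$ exists and is nonsingular. Then $\sqrt n(\hat\beta-\beta_0)$ is asymptotically centered normal with covariance*

$$
\Omega^{-1}\Big[E\{\mathbf U(\beta_0)\mathbf U(\beta_0)^{\rm T}\}+\frac{M-1}4E(XX^{\rm T})\Big](\Omega^{-1})^{\rm T}.
$$

The second term is the analogue of Tian and Zhao's efficiency loss. For median regression, the covariance is exactly $M$ times that of the estimator computed from unperturbed data.

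## 5 Concluding Remarks

For continuous data, the disclosure needed for model-agnostic estimation depends on the estimating functions. Arbitrary bounded functions require exact values. Half-space functions require only a fraction of the digits, and we have determined that fraction.

The frontier is asymptotic in $h$. The constant in Theorem 1(c) grows as the efficiency approaches its optimum, and we have not tuned the mechanism for practical resolutions. We do not know whether the supremum is attained, or whether Corollary 1 can be achieved by a single square transition matrix. Other classes are also of interest. Independent Cantor noise in each coordinate corrects all orthant indicators while giving $\gamma(h)=O(h^{d\delta})$, so their frontier differs from that of half-spaces when $d\ge2$.

## Supplementary Materials

### S1 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Let $s=U-E_FU$ and $\bar s=E_F\{s(Y)\mid Z\}$, so that $|\bar s|\le2$. For $|\epsilon|\le\epsilon_0<1/2$, define $dF_\epsilon=(1+\epsilon s)\,dF$.

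The parameter $E_{F_\epsilon}U$ is affine in $\epsilon$, with slope $\operatorname{Var}_FU$. The likelihood ratio of $Z$ is $1+\epsilon\bar s$, so its Fisher information is at most $E_F\bar s^2/(1-2\epsilon_0)$. The van Trees inequality (Gill and Levit, 1995), with the squared-cosine prior on $[-\epsilon_0,\epsilon_0]$, gives

$$
\mathcal R_n\ge\frac{(\operatorname{Var}_FU)^2}{nE_F\bar s^2/(1-2\epsilon_0)+\pi^2/\epsilon_0^2}.
$$

Let $n\to\infty$ and then $\epsilon_0\to0$, and use $E_F\bar s^2\le E_F\{E_F(U\mid Z)^2\}$. ∎

The lemma holds for any Borel set $\mathcal Y$. Taking $F$ uniform on two points separated by $U$ shows that $\lambda\le1$.

**Proof of Proposition 1.** Let $Y'$ be a posterior draw, conditionally independent of $Y$ given $Z$. For a finite Borel partition $\{A_j\}$, put $U=\sum_j\sigma_j\mathbf 1_{A_j}$ with independent fair signs $\sigma_j$. Apply Lemma 1 with $F=\nu$ and average over the signs. By Jensen's inequality,

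$$
\lambda(\mathcal A)\Big\{1-\sum_j\nu(A_j)^2\Big\}^2\le E\sum_j\mu_Z(A_j)^2=\Pr(Y,Y'\text{ lie in the same cell}).
$$

Along nested partitions with diameters tending to zero, the left side tends to $\lambda(\mathcal A)$ and the right side to $\Pr(Y'=Y)$.

If $Y$ is published with probability $\alpha>0$, then $\Pr(Y'=Y)=\alpha$. The correction $\alpha^{-1}U(Y)\mathbf 1\{\text{published}\}$ has second moment $1/\alpha$, which proves equality. ∎

### S2 Proof of Theorem 1

**Step 1: the set $\mathcal S$.** The set in (2) is independent of $(Y,V)$ and has three properties.

1. It contains $0$, and both $b\mathcal S$ and $-\mathcal S$ have the same law as $\mathcal S$. The invariances follow by shifting the digits and by replacing each digit $\omega$ with $m-1-\omega$.
2. Each of its points is within $\ell$ of an integer. Indeed, the terms with $k\le0$ sum to an integer, and the others sum to at most $\ell$ in absolute value.
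3. It is closed. Its intersection with a fixed bounded interval is covered by $O(m^k)$ intervals of length $b^{-k}$, for every $k\ge0$ and uniformly in $\omega$.

For the third property, a point whose first disagreement with $\omega$ is at index $j$ has absolute value at least $(1-\ell)b^{-j}$. In a bounded interval, all digits below some fixed index therefore agree with $\omega$. The remaining digits range over a compact set, and specifying them up to index $k$ gives the cover. Since $m<b$, the set $\mathcal S$ has Lebesgue measure zero.

**Step 2: the moments.** Put $\Psi_i(x)=E\{\psi(x+\mathcal S)^i\}$. For closed sets, $\psi(b\mathcal C)=\psi(\mathcal C)=-\psi(-\mathcal C)$. Property 1 then gives

$$
\Psi_1(bx)=\Psi_1(x)=-\Psi_1(-x),\qquad \Psi_2(bx)=\Psi_2(x)=\Psi_2(-x).
$$

Fix $y$ and put $a=t-\theta^{\rm T}y$. Almost surely $\theta^{\rm T}\Theta\ne0$.

Suppose $a\ne0$. Given $\Theta$, the sign of $x=a/(\theta^{\rm T}V)$ is fixed, and $\log_b|x|$ is uniform on an interval of length one. Averaging over this full period gives

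$$
E\{\operatorname{sign}(\theta^{\rm T}V)\psi(\mathcal C)\}=c_1\operatorname{sign}(a),\qquad E\{\psi(\mathcal C)^2\}=c_2 .
$$

Moreover, $\Pr(0\in\mathcal C)=0$, since $x$ has a density and is independent of the null set $\mathcal S$.

If $a=0$, then $0\in\mathcal C$ and $\phi_{\theta,t}=1=U_{\theta,t}(y)$. Since $M\ge1$ by Cauchy–Schwarz, part (a) follows once $c_1>0$.

**Step 3: the constants.** Since $0\in\mathcal S$, we always have $|g|\le|x|$.

Let $x\in[2\ell,\eta]$. By property 2, each point of $x+\mathcal S$ either lies in $[x-\ell,x+\ell]$ or has absolute value at least $1-\ell-x>x$. Hence $g$ is unique and lies in $[x-\ell,x]\subset[\ell,\eta]$. Thus $\psi=1$.

Now let $x\in(\eta,2\ell b]$ and suppose $\psi\ne0$. The set $\mathcal J$ misses $(\eta,\ell b)$, so there are two cases.

- If $|g|\ge\ell b$, then $x\in[\ell b,2\ell b]$. This interval has $dx/x$ measure $\log2$.
- If $|g|\le\eta$, property 2 places $x$ within $2\eta$ of an integer. These values have $dx/x$ measure at most $\log2+\sum_{j=1}^b8\eta/j\le\log2+10$.

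Consequently,

$$
\left|c_i-\frac{\log\{\eta/(2\ell)\}}{\log b}\right|\le\frac{12}{\log b},\qquad i=1,2 .
$$

Since $\ell\sim b^{\delta-1}$, both constants equal $1-\delta+O(\log\log b/\log b)$. This proves $c_1>0$ and part (b).

**Step 4: disclosure.** Fixing the first $k$ digits of $\xi$ confines it to an interval $jb^{-k}+[0,\ell b^{-k}]$, which has probability $m^{-k}\le b^{-k\delta}$. An interval of length at most $b^{-k}$ meets at most two of these. Hence any interval of length $s$ has probability at most $2(bs)^\delta$. Since $|V|\ge1/b$,

$$
\sup_w\Pr(|V\xi-w|\le h\mid V)\le2(2b^2h)^\delta . \tag{5}
$$

Condition on $V$, the published digits and the intruder's own randomness. Writing $\nu(\cdot)$ for the prior density, the success probability is

$$
\int_{|z|\le3/2}E_\xi\big[\nu(z-V\xi)\,\mathbf 1\{|\hat Y(z)-z+V\xi|\le h\}\big]\,dz .
$$

Bound the density by $\|\nu\|_\infty$ and apply (5). This proves part (c). ∎

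### S3 Proof of Theorem 2

Let $0<h\le1/4$ and $r=e^{-h}$. Define the Poisson kernel and its conjugate by

$$
p_h(x)=\frac{1-r^2}{1-2r\cos x+r^2},\qquad q_h(x)=\frac{2r\sin x}{1-2r\cos x+r^2}.
$$

Write $\langle\cdot\rangle$ for the average over $[-\pi,\pi]$, and $E_\theta$ for the average over the unit sphere. Constants $C$ depend only on $d$ unless stated otherwise. Direct integration gives

$$
\langle|q_h|\rangle=\frac2\pi\log\frac{1+r}{1-r},\qquad
\frac1{2\pi}\int_{-1/2}^{1/2}|q_h(x)|\,dx\ge\frac2\pi\log\frac1h-C. \tag{6}
$$

For a probability measure $\mu$ on $\mathcal Y$, put

$$
v_{\mu,\theta}(t)=\int q_h(t-\theta^{\rm T}y)\,\mu(dy),\qquad
\Phi_h(\mu)=\int\log\Big\{\int\frac{\mu(dy')}{h+|y-y'|}\Big\}\mu(dy).
$$

**Lemma 2.** *For every such $\mu$,*

$$
\frac\pi2E_\theta\langle|v_{\mu,\theta}|\rangle\le\Phi_h(\mu)+\log\log\frac1h+C .
$$

*Proof.* Fix $\theta$. Let $v=v_{\mu,\theta}$ and $u(t)=\int p_h(t-\theta^{\rm T}y)\mu(dy)$, so that $\langle u\rangle=1$. Then $u(t)+iv(t)=f(re^{it})$, where

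$$
f(z)=\int\frac{1+z\exp(-i\theta^{\rm T}y)}{1-z\exp(-i\theta^{\rm T}y)}\,\mu(dy).
$$

This function is analytic in the unit disc, has positive real part, and satisfies $f(0)=1$. The mean value property of $f\log f$ therefore gives

$$
\langle v\arg f\rangle=\langle u\log|f|\rangle .
$$

Pointwise, $v\arg f=|v|\arctan(|v|/u)\ge\frac\pi2|v|-u$. By Jensen's inequality and (6),

$$
\langle u\log(|f|/u)\rangle\le\log\langle|f|\rangle\le\log\log(1/h)+C.
$$

Combining these facts,

$$
\frac\pi2\langle|v|\rangle\le\langle u\log u\rangle+\log\log\frac1h+C. \tag{7}
$$

Jensen's inequality and the semigroup property of the Poisson kernel give

$$
\langle u\log u\rangle\le\int\log\Big[\int p_{2h}\{\theta^{\rm T}(y-y')\}\,\mu(dy')\Big]\mu(dy). \tag{8}
$$

For $|x|\le1$, we have $p_{2h}(x)\le Ch/(h^2+x^2)$. For a unit vector $w$ and uniform $\theta$, we have $\Pr(|\theta^{\rm T}w|\le s)\le Cs$, including when $d=1$. It follows that

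$$
E_\theta\,p_{2h}\{\theta^{\rm T}(y-y')\}\le C\min\Big(\frac1h,\frac1{|y-y'|}\Big)\le\frac{2C}{h+|y-y'|}.
$$

Average (8) over $\theta$, move the average inside the logarithm by Jensen's inequality, and substitute in (7). ∎

**Lemma 3.** *Let $\mathcal Y$ be any Borel subset of the ball of radius $1/2$ with at least two points, and let $\nu$ be any prior on it. Every mechanism satisfies*

$$
\lambda(\mathcal H)\log\frac1h\le E\Phi_h(\mu_Z)+2\Phi_h(\nu)+3\log\log\frac1h+C .
$$

*Proof.* Write $\lambda=\lambda(\mathcal H)$. Fix $\theta$ and $t\in[-1,1]$, and put

$$
U=U_{\theta,t},\qquad q(y)=q_h(t-\theta^{\rm T}y),\qquad A(t)=\int|q|\,d\nu .
$$

Since $|t-\theta^{\rm T}y|<\pi$, we have $q=U|q|$.

Suppose $A(t)>0$, and take $dF=|q|\,d\nu/A(t)$. Then $E_FU=v_{\nu,\theta}(t)/A(t)$, so

$$
(\operatorname{Var}_FU)^2\ge1-2|v_{\nu,\theta}(t)|/A(t).
$$

The law of $Z$ under $F$ has density $\int|q|\,d\mu_Z/A(t)$ with respect to its law under $\nu$. Also, $E_F(U\mid Z)=\int q\,d\mu_Z\big/\int|q|\,d\mu_Z$. Hence

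$$
E_F\{E_F(U\mid Z)^2\}\le E_F|E_F(U\mid Z)|=\frac{E|v_{\mu_Z,\theta}(t)|}{A(t)},
$$

where the last expectation is under $\nu$. Lemma 1 and $\lambda\le1$ now give

$$
\lambda A(t)\le E|v_{\mu_Z,\theta}(t)|+2|v_{\nu,\theta}(t)|. \tag{9}
$$

This inequality is trivial when $A(t)=0$.

Integrate (9) over $t\in[-1,1]$ with respect to $dt/(2\pi)$. For each $y$, the argument $t-\theta^{\rm T}y$ covers $[-1/2,1/2]$. By (6), the left side is at least $(2/\pi)\lambda\log(1/h)-C$. Extend the integrals on the right to $[-\pi,\pi]$, average over $\theta$, and apply Lemma 2 to both terms. ∎

**Completion of the proof.** Constants may now depend on $\|\nu\|_\infty$. A bounded density satisfies $\int(h+|y-y'|)^{-1}\nu(dy')\le C\log(1/h)$, so $\Phi_h(\nu)\le\log\log(1/h)+C$. Put

$$
G_h=\int\frac{\mu_Z(dy')}{h+|Y-y'|}.
$$

Since $Y$ has law $\mu_Z$ given $Z$, Lemma 3 becomes

$$
\lambda\log\frac1h\le E\log G_h+5\log\log\frac1h+C. \tag{10}
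$$

With $J=\lceil\log_2(1/h)\rceil$, a dyadic decomposition gives

$$
G_h\le\sum_{j=0}^J\frac2{2^jh}\,\mu_Z\{y:|y-Y|\le2^jh\}. \tag{11}
$$

*Part (a).* Suppose $0<\delta'<D$ or $\delta'=0$. Then the posterior mass within distance $s$ of $Y$ is at most $C's^{\delta'}$ for all $s>0$, with a finite random $C'$. By (11),

$$
\limsup_{h\to0}\frac{\log G_h}{\log(1/h)}\le(1-D)_+ .
$$

The ratio is at most one, because $G_h\le1/h$. Divide (10) by $\log(1/h)$ and apply the reverse Fatou lemma.

*Part (b).* A posterior draw is a randomized guess, so (11) implies

$$
EG_h\le\sum_{j=0}^J\frac{2\gamma(2^jh)}{2^jh}. \tag{12}
$$

If $\gamma(s)=O(s^\delta)$, this is $O\{h^{-(1-\delta)_+}\log(1/h)\}$. Use $E\log G_h\le\log EG_h$ in (10) and let $h\to0$.

*Part (c).* When $d=1$, split an interval of radius $2^jh$ into $2^j$ equal pieces and guess the center of a random piece. This shows that $\gamma(2^jh)\le2^j\gamma(h)$. By (12), $EG_h\le2(J+1)\gamma(h)/h$. Substitution in (10) proves the claim. ∎

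### S4 Proof of Corollary 1

Apply Lemma 3 with $h=1/K$ and the uniform prior on the grid. For every grid point $y$,

$$
\sum_{y'}\frac1{h+|y-y'|}\le2K(1+\log K).
$$

Thus $\Phi_h(\nu)\le\log\log K+C$. Since $\gamma_K=E\max_y\mu_Z\{y\}$, Jensen's inequality also gives

$$
E\Phi_h(\mu_Z)\le\log(K\gamma_K)+\log\log K+C .
$$

The lower bound follows.

For the converse, replace $Y$ by a uniform point in its bin and apply the mechanism of Theorem 1 with $b$ large. Each cumulative indicator of $Y$ is almost surely a half-line indicator of the new variable, so Theorem 1(a) and (b) give the efficiency. A correct guess of the bin locates the new variable within $1/K$, so Theorem 1(c) gives $\gamma_K\le CK^{-\delta}$. ∎

### S5 Proof of Proposition 2

By Theorem 1(a), the summand in (4) has conditional mean $\mathbf U(\beta)$ given $(X,Y)$. Its conditional covariance is almost surely $(M-1)XX^{\rm T}/4$. It remains to control its oscillation in $\beta$. Constants here may depend on $b$, $\delta$, $\mathcal B$ and the assumed bounds.

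Given $(X,V,\mathcal S)$, the variable $x=(X^{\rm T}\beta-Y)/V$ has a bounded density on a fixed bounded interval $I$. Moving $\beta$ by at most $h$ moves $x$ by at most $Ch$. Put $\epsilon=\sqrt h$ and $\delta_b=\log m/\log b<1$.

By property 3 in S2, the set $\{x\in I:|g|\le2\epsilon\}$ has measure $O(\epsilon^{1-\delta_b})$. The rest of $I$ lies in $O(1/\epsilon)$ gaps of $-\mathcal S$. Within a gap, $\psi$ jumps only at the midpoint or where $|g|$ is an endpoint of an interval of $\mathcal J$. Each gap therefore contains $O\{\log(1/\epsilon)\}$ relevant jumps with $|g|\ge\epsilon$.

Since $\phi$ is bounded, it follows that, uniformly in $\beta$,

$$
E\sup_{|\beta'-\beta|\le h}\big|\phi_{1,X^{\rm T}\beta'}-\phi_{1,X^{\rm T}\beta}\big|^2
=O\big\{h^{(1-\delta_b)/2}+\sqrt h\log(1/h)\big\}.
$$

The summands are thus continuous in $L^2$ and have polynomial bracketing numbers. They form a Donsker class (van der Vaart, 1998, Theorem 19.5). Uniform convergence and the uniqueness of $\beta_0$ give consistency, and the Donsker property gives stochastic equicontinuity.

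Theorem 3.3 of Pakes and Pollard (1989) states that a consistent near-minimizer has the sandwich normal limit if the zero is interior, the derivative there is nonsingular, the centered process is stochastically equicontinuous, and the estimating function is asymptotically normal at the zero. All these conditions hold. ∎
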